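\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[noend,ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sign}}

\title{\bf On the Limits of Consistent Clustering under\\ Generalized Gaussian Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a generalized Gaussian mixture model, every coordinate of a Gaussian mixture is observed through an unknown increasing transformation. We determine when such data can be clustered consistently. A large latent separation $R$ is not enough, because a transformation can close a gap that appears in only one coordinate. The missing quantity is a side signal $r$, which combines the separation left after a coordinate is deleted with the correlations between that coordinate and the others. For any fixed number of clusters, an unknown well-conditioned covariance, and dimension $p\le n$, the minimax clustering error tends to zero if $R\to\infty$ and $nr^2/\sqrt{p\log p}\to\infty$. It stays bounded away from zero if $R$ is bounded or this ratio is small. The upper bound is attained in polynomial time by spectral clustering of ranks combined with a change-point scan, with no assumption on the transformations. When the number $K$ of clusters grows, a squared separation of order $\log K$ after deleting one coordinate suffices for clustering from polynomially many observations.
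\end{abstract}

\noindent{\it Keywords:} Change points, Consistency, $g$-mixture models, Minimax lower bounds, Ranks

\section{Introduction}

The theory of clustering is most complete for Gaussian mixtures. Suppose that the number of clusters is fixed, the covariance is well conditioned, and the dimension $p$ is at most the sample size $n$. Then the labels can be recovered consistently exactly when the separation between the means diverges. Spectral clustering attains this limit, and its error is understood in detail \citep{loffler2021,abbe2022,ndaoud2022,zhangzhou2024}. Many measurements in cytometry and genomics, however, are recorded on scales that are meaningful only up to order. This has led to Gaussian mixture copula models \citep{tewari2011,bilgrau2016} and to the $g$-mixture model, in which the data follow a Gaussian mixture after unknown increasing transformations of the coordinates \citep{zhang2026a,zhang2026b}.

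The available guarantees for this model are sufficient conditions. \citet{zhang2026b} show that an alternating algorithm approaches the Bayes rule when it is started near the truth. \citet{zhang2026a}, the starting point of this paper, apply spectral clustering to the observed data. Their error bound is proportional to $C_g^2(1+p/n)/R_{\min}^2$, where $R_{\min}$ is the latent separation and $C_g$ measures the distortion caused by the transformations. The factor $C_g$ can be arbitrarily large, and the bound requires more than four moments. Methods based on ranks need no moments \citep{cape2024,goldstein2026}, but ranks also discard the width of every gap. For heavy-tailed mixtures with independent coordinates, \citet{dasgupta2005} and \citet{chaudhuri2008} give guarantees when the separation is spread over many coordinates. None of these results says how much signal is needed when the transformations are arbitrary.

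The difficulty is greatest in a common situation, where two clusters are distinguished by a single marker. Take two clusters in $\R^2$ with identity covariance and mean difference $(R,0)$. The two coordinates are independent, and a transformation can make the first one standard normal. The same data distribution then arises for all mixing proportions, so clustering is impossible however large $R$ is. On the other hand, the marker already lists the observations in almost the right order. Only the place to cut the list is unknown, and all $n$ observations can be used to find it. A very weak signal in the other coordinates should therefore be enough. We determine how weak it can be.

\subsection{The $g$-mixture framework and our contributions}

Let $(X_i,z_i^*)$, $i=1,\dots,n$, be independent, with $\Prob(z_i^*=k)=\lambda_k$ for $k=1,\dots,K$ and
\begin{equation}\label{eq:model}
Y_i=\{g_1(X_{i1}),\dots,g_p(X_{ip})\}^\top,\qquad Y_i\mid z_i^*=k\ \sim\ \cN(\mu_k,\Sigma).
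\end{equation}
Only the $X_i$ are observed. The functions $g_\ell$ are strictly increasing and otherwise arbitrary. By rescaling them we take $\Sigma$ to be a correlation matrix, and we assume that
\begin{equation}\label{eq:cond}
\min_k\lambda_k\ge c_\lambda,\qquad \kappa^{-1}I\preceq\Sigma\preceq\kappa I .
\end{equation}
There is no bound on the means. Besides the usual separation $R_{\min}$, we introduce the \emph{side signal} $r_{\min}$:
\begin{equation}\label{eq:signals}
R_{\min}=\min_{j\ne k}\|\Sigma^{-1/2}(\mu_j-\mu_k)\|_2,\qquad
r_{\min}^2=\min_{\ell}\min_{j\ne k}\sum_{m\ne\ell}\big\{(\mu_{jm}-\mu_{km})^2+\Sigma_{\ell m}^2\big\}.
\end{equation}
When $R_{\min}$ is large, $r_{\min}$ is small only if two clusters differ in essentially one coordinate and that coordinate is nearly uncorrelated with the rest.

Our main contribution is the minimax boundary for consistent clustering. For fixed $K$, $c_\lambda$ and $\kappa$, and for $2\le p\le n$, a polynomial-time procedure is consistent, uniformly over all transformations, when
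\[
R_{\min}\to\infty\qquad\text{and}\qquad \frac{n\,r_{\min}^2}{\sqrt{p\log p}}\to\infty .
\]
No procedure is uniformly consistent if $R_{\min}$ may stay bounded or the ratio may be small (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The first condition is the Gaussian one, so the second is the whole price of not knowing the transformations. The procedure sorts the data by each coordinate and looks for singularities in the conditional law of the other coordinates. The core of the proof shows that every wide gap between clusters produces such a singularity, and that no point inside a cluster does.

Our second contribution concerns many clusters. For a balanced mixture, it suffices that each pair of means has squared distance of order $\log K$ after its largest coordinate is deleted. The sample size needed is polynomial in $K$ and in the number of coordinates used, and logarithmic in $p$ (Theorem~\ref{thm:many}). The order $\log K$ is already necessary for Gaussian mixtures. In comparison, the condition of \citet{zhang2026a} requires $R_{\min}^2$ of order at least $K^3C_g^2$.

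\subsection{Notation}

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $e_1,e_2,\dots$ for the coordinate vectors. The symbol $\|\cdot\|_2$ denotes the Euclidean norm of a vector and the operator norm of a matrix. We write $a\vee b$ for the maximum and $a\wedge b$ for the minimum. For two labelings, let $\cL(z,z')=\min_\Pi n^{-1}\sum_i1\{\Pi(z_i)\ne z_i'\}$, where $\Pi$ runs over permutations of $\{1,\dots,K\}$. The clustering error is $\cL(\wh z)=\cL(\wh z,z^*)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $K$, $c_\lambda$ and $\kappa$ and may change from line to line.

\section{Spectral clustering with a self-normalized gap scan}

\subsection{Our method}

The procedure has two parts. A spectral embedding of ranks separates clusters that differ in many coordinates. A scan along each coordinate separates clusters that differ greatly in one. Split the sample into five parts $\cS_1,\dots,\cS_5$ of nearly equal size. Let $\wh F_m$ be the empirical distribution function of coordinate $m$ on $\cS_1$, and put $\psi(x)=\{\wh F_1(x_1),\dots,\wh F_p(x_p)\}^\top$. Let $\wh U$ contain the leading $K\wedge p$ left singular vectors of the matrix with columns $\psi(X_i)$, $i\in\cS_2$.

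Fix an integer $L$ and a coordinate $\ell$, and let $\psi^{(\ell)}$ be $\psi$ with its $\ell$th entry set to zero. The \emph{side variables} of $\ell$ are the coordinates $x_m$, $m\ne\ell$, and the entries of $\wh U^\top\psi^{(\ell)}(x)$, which we call scores. A \emph{half-line} is a set $\{\zeta\le t\}$ or $\{\zeta>t\}$, where $\zeta$ is a side variable. It is a \emph{grid half-line} if $t$ is $-\infty$ or an empirical quantile of $\zeta$ on $\cS_3$ of order $1/L,2/L,\dots,1$. A \emph{cell} is an intersection of at most $K$ grid half-lines. To each cell $A$ we attach the feature vector
\[
\varphi_A(x)=1\{x\in A\}\,\big(1,\ \psi^\perp(x)^\top\big)^\top,\qquad \psi^\perp(x)=(I-\wh U\wh U^\top)\psi^{(\ell)}(x).
\]
These features do not depend on $x_\ell$.

The quantiles of coordinate $\ell$ on $\cS_3$ divide its axis into $L$ \emph{bins}. We identify bin $i$ with the rank interval $((i-1)/L,i/L]$. For $a=4,5$, let $Z^{(a)}_{ijA}$ be the average of $\varphi_A$ over the observations of $\cS_a$ in bin $i$, minus the corresponding average in bin $j$. An empty average is zero. We measure the difference between two bins by
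\[
\wh D_{ij}=\Big\{\tau^2+\max_A\big\langle Z^{(4)}_{ijA},Z^{(5)}_{ijA}\big\rangle\Big\}^{1/2},\qquad \tau=L^2(p\log p)^{1/4}n^{-1/2}.
\]
The maximum is nonnegative because the empty set is a cell. The inner product of independent averages removes a bias of order $p/n$, as in high-dimensional two-sample tests \citep{chenqin2010}.

A \emph{cut} is a boundary between bins whose rank $u$ lies in $[c_\lambda/2,1-c_\lambda/2]$. Given a cut, let $\wh\omega^0(h)$, $\wh\omega^-(h)$ and $\wh\omega^+(h)$ be the largest value of $\wh D_{ij}$ over pairs of bins contained in $[u-h,u+h]$, in $[u-h,u-h/2]$ and in $[u+h/2,u+h]$, respectively. The cut is \emph{flagged at scale $H$}, with threshold $T(H)$, if either
\begin{align}
\wh\omega^0(h)&>2\tau+T(H)\,h\,\{\wh\omega^-(H)+\wh\omega^+(H)\}&&\text{for some }h\in[1/L,H/4],\text{ or}\label{eq:F1}\\
\wh\omega^\pm(4H)^3&>T(H)\,\wh\omega^\pm(H)^2\{\wh\omega^\pm(H)+\wh\omega^\pm(16H)\}&&\text{for one choice of sign.}\label{eq:F2}
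\end{align}

\begin{algorithm}[h]
\caption{Spectral clustering with a self-normalized gap scan}\label{alg}
\KwIn{$X_1,\dots,X_n$, $K$, $c_\lambda$, and tuning constants $\eps$, $L$, $H_0$, $T(\cdot)$.}
\KwOut{Cluster assignments $\wh z$.}
Compute $\psi$ and $\wh U$.

In every coordinate, collect the cuts that are flagged at some dyadic scale $H\le H_0$ with $T(H)\le L$.

Start from the single leaf $\R^p$. While there are fewer than $K$ leaves and some flagged cut divides a leaf into two parts with at least $c_\lambda n/2$ observations each, make that division.

Put $v_i=(\wh U^\top\psi(X_i),\ \eps^{-1/2}e_{\mathrm{leaf}(X_i)})$. Choose $K$ centers among the $v_i$ to minimize the $K$-means cost, and assign each $v_i$ to its nearest center.
\end{algorithm}

Algorithm~\ref{alg} uses only the ranks within each coordinate, and its running time is $(npL)^{O(K)}$.

An ordinary change-point test would not do in Step 2. Under within-cluster dependence, the law of the other coordinates varies along every axis, whether or not there is a gap. The change at a gap may also be far smaller than the variation elsewhere. Rules \eqref{eq:F1} and \eqref{eq:F2} therefore compare the variation near a cut with the variation a little farther away. Rule \eqref{eq:F1} detects a jump or an infinite slope. Rule \eqref{eq:F2} is needed when the tail of a third cluster swamps the change at the gap. The logarithm of such a tail is linear in the latent variable. Inside a cluster it is thus nearly linear in the rank, whereas next to a gap it is nearly linear in the logarithm of the rank distance to the gap.

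\subsection{Cluster recovery}

\begin{theorem}\label{thm:upper}
Fix $K\ge2$, $c_\lambda>0$ and $\kappa\ge1$. For every $\eps\in(0,c_\lambda/(8K))$ there are tuning constants $L$, $H_0$ and $T(\cdot)$, depending only on $\eps,K,c_\lambda,\kappa$, with the following property. Suppose that \eqref{eq:model} and \eqref{eq:cond} hold, that $2\le p\le n$, and that
\begin{equation}\label{eq:suff}
R_{\min}\ge L,\qquad n(r_{\min}\wedge1)^2\ge L^6\sqrt{p\log p}.
\end{equation}
Then, for all strictly increasing $g_1,\dots,g_p$, the output of Algorithm~\ref{alg} satisfies $\E[\cL(\wh z)]\le C\eps$.
\end{theorem}

The algorithm does not need to know $R_{\min}$ or $r_{\min}$, and no relation between the two is imposed. In particular, $r_{\min}$ may be much smaller than the overlap between clusters.

To state the converse, let $\mathcal M(R,r)=\inf_{\wh z}\sup\E[\cL(\wh z)]$. The infimum is over all procedures. The supremum is over all models satisfying \eqref{eq:model} and \eqref{eq:cond} with $R_{\min}\ge R$ and $r_{\min}\ge r$.

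\begin{theorem}\label{thm:lower}
Let $K\ge2$, $c_\lambda\le1/(2K)$ and $\kappa\ge1$. There is $c>0$, depending only on $K$, such that for $n\ge1/c$, $2\le p\le n$ and $R\ge1\ge r>0$,
\[
\mathcal M(R,r)\ge c\,\max\Big\{\Phi(-R),\ 1\wedge\frac1{nr^2}\Big\}.
\]
Moreover, $\mathcal M(R,r)\ge c$ whenever $nr^2\le c\sqrt{p\log p}$.
\end{theorem}

Thus $\mathcal M(R,r)\to0$ if $R\to\infty$ and $nr^2/\sqrt{p\log p}\to\infty$, and the order of neither requirement can be lowered. For bounded $p$, the minimax error tends to zero if and only if $R\to\infty$ and $nr^2\to\infty$.

The second requirement has the form of a change-point threshold. The factor $\sqrt p$ is the usual cost of detecting a dense change in a mean vector \citep{enikeeva2019,liu2021}. The factor $\sqrt{\log p}$ is the cost of not knowing which coordinate orders the data. The term $1/(nr^2)$ is the error in locating the change. It shows that the exponential rates of the Gaussian theory cannot hold uniformly over transformations, however large $R$ is.

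\section{Further implications and extensions}

\subsection{Markers and correlated coordinates}

\citet{zhang2026a} scale each latent coordinate to have unit marginal variance, and then confine the eigenvalues of the covariance to $[c_\Sigma^{-1},c_\Sigma]$. On our scale this gives \eqref{eq:cond} with $\kappa=c_\Sigma^2$, together with $(\mu_{j\ell}-\mu_{k\ell})^2\le2c_\Sigma/c_\lambda$. For fixed $c_\Sigma$ no coordinate can then be a marker, and $r_{\min}\to\infty$ whenever $R_{\min}\to\infty$. In their setting with $p\le n$, Theorem~\ref{thm:upper} therefore gives consistency from $R_{\min}\to\infty$ alone. No bound on $C_g$ and no moment condition is needed.

When markers are allowed, correlation within clusters helps. In the example of the Introduction, give the two coordinates correlation $\varrho$, so that $r_{\min}=|\varrho|$. The second coordinate still has the same law in both clusters. Yet consistent clustering becomes possible as soon as $R\to\infty$ and $n\varrho^2\to\infty$. For two clusters in fixed dimension, the quantities in \eqref{eq:signals} decide the question for every choice of means and covariance, and not only in the worst case.

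\begin{corollary}\label{cor:two}
Let $K=2$, fix $p\ge2$ and $\kappa$, and take any sequence of parameters $(\mu_1,\mu_2,\Sigma)$ with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. There is a procedure with $\E[\cL(\wh z)]\to0$, uniformly over $\lambda_1\in[1/4,3/4]$ and over all transformations, if and only if $R_{\min}\to\infty$ and $nr_{\min}^2\to\infty$. This remains true if the procedure is told $(\mu_1,\mu_2,\Sigma)$.
\end{corollary}

\subsection{Extension to many clusters}

We now let $K$, $c_\lambda$, $\kappa$ and $p$ be arbitrary. For a pair $j\ne k$, let $|\delta_{(1)}|\ge|\delta_{(2)}|\ge\cdots$ be the ordered absolute entries of $\mu_j-\mu_k$. For $2\le s\le p$, define
\[
\rho_s^2=\min_{j\ne k}\sum_{m=2}^s\delta_{(m)}^2 .
\]
Each pair thus uses its best $s$ coordinates and gives up the best one.

A \emph{voting system} consists of functions $f_{jk}=-f_{kj}$, $j\ne k$, each of the form
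\[
f_{jk}(x)=\sum_mb_m\sgn(x_m-t_m),
\]
where $b$ has at most $s$ nonzero entries, $\|b\|_\infty\le2/3$ and $\|b\|_2\le1$. Its regions $A_j=\{x:f_{jk}(x)\ge1\text{ for all }k\ne j\}$ are disjoint. Among the systems in which every region holds at least $c_\lambda n/2$ observations, choose one that covers the most observations. Put $\wh z_i=j$ if $X_i\in A_j$, and label uncovered observations arbitrarily. Only ranks are needed for this.

\begin{theorem}\label{thm:many}
There are absolute constants $c,C>0$ such that the following holds. Assume \eqref{eq:model} and \eqref{eq:cond}, and suppose that
\[
\Xi:=C\kappa^2K^3\Big\{\exp(-c\rho_s^2/\kappa)+\frac{Ks\log(np)}n\Big\}\le\frac{c_\lambda}4 .
\]
Then, for all strictly increasing $g_1,\dots,g_p$, the voting estimator satisfies $\cL(\wh z)\le\Xi$ with probability at least $1-C/n$.
\end{theorem}

For balanced clusters and bounded $\kappa$, it suffices that $\rho_s^2$ be a large multiple of $\log K$ and that $n$ be a large multiple of $K^5s\log(np)$. The order $\log K$ cannot be improved; compare \citet{regev2017}. Indeed, if $p=K$, $\Sigma=I$, the weights are equal and $\mu_k=\sqrt{\log K}\,e_k$, even the Bayes rule errs with probability tending to one. The example in the Introduction shows that the largest coordinate cannot be restored to $\rho_s$.

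The proof rests on the Efron--Stein inequality for dependent Gaussian vectors \citep{amit1996}. Unlike the Poincar\'e inequality, which is the source of $C_g$, it is unaffected by transformations of the coordinates. We do not claim that the voting estimator can be computed efficiently.

\section{Conclusions and discussions}

Unknown monotone transformations obstruct consistent clustering only through pairs of clusters that differ in a single coordinate. For such pairs, clustering becomes the location of a change point, and the critical side signal satisfies $r^2\asymp\sqrt{p\log p}/n$. Tail behavior and smoothness of the transformations play no role.

Some questions remain. The tuning constants in Theorem~\ref{thm:upper} come from a compactness argument and are not explicit, so we have not evaluated Algorithm~\ref{alg} numerically. We do not determine how fast the error decays above the boundary, or where the boundary lies when $p$ is much larger than $n$.

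\section*{Appendix}
\renewcommand\thesubsection{S.\arabic{subsection}}
\renewcommand\theequation{S.\arabic{equation}}
\renewcommand\thelemma{S.\arabic{lemma}}
\setcounter{subsection}{0}\setcounter{equation}{0}

\subsection{Proofs of main theorems}

Both procedures depend only on ranks, so in all upper bounds we take $X_i=Y_i$. Besides standard concentration inequalities, we use two published results.
\begin{enumerate}[label=(T\arabic*)]
\item \citep{chen2015}. If $Y$ is Gaussian with covariance $\Gamma\preceq q\operatorname{diag}(\Gamma)$, then $\E\prod_mf_m(Y_m)\le\prod_m\{\E f_m(Y_m)^q\}^{1/q}$ for all $f_m\ge0$. By Hoeffding's lemma, if $0\le f_m\le1$, the vector $\{f_m(Y_m)\}_m$ is then sub-Gaussian about its mean with variance proxy $q/4$.
\item \citep{nazarov1994}. Let $E(y)=\sum_{i=1}^db_ie^{\gamma_iy}$ with real $b_i,\gamma_i$, let $I$ be an interval, and let $S\subset I$ have positive measure. Then, with an absolute constant $C$,
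\[
\sup_I|E|\le e^{|I|\max_i|\gamma_i|}\,(C|I|/|S|)^{d-1}\sup_S|E| .
\]
\end{enumerate}
We also recall that, by Rolle's theorem, such a function $E$ has at most $d-1$ zeros unless it vanishes identically.

A \emph{configuration} consists of a model satisfying \eqref{eq:cond}, the integer $L$, and the objects computed from $\cS_1,\cS_2,\cS_3$. Let $\bar\psi_k$ be the mean of $\psi(X)$ for a new observation from cluster $k$. The configuration is \emph{regular} if:
\begin{enumerate}[label=(R\arabic*)]
\item the $\wh F_m$, and the empirical distribution functions on $\cS_3$ of all coordinates and all side variables, are uniformly within $L^{-2}$ of the true distribution functions;
\item $\|(I-\wh U\wh U^\top)\bar\psi_k\|_2\le C_1$ for all $k$, where $C_1=C_1(K,c_\lambda,\kappa)$ is fixed in the proof of Lemma~\ref{lem:est}.
\end{enumerate}
Let $W\sim\cN(0,1)$ and $\sigma^2\in[\kappa^{-1},1]$. In a regular configuration,
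\begin{equation}\label{eq:slope}
\frac{d}{dt}\E\wh F_m(t+\sigma W)\in[0,C],\qquad
\frac{d}{dt}\E\wh F_m(t+\sigma W)\ge c(b)-CL^{-2}\ \text{ if }\min_k|t-\mu_{km}|\le b,
\end{equation}
where $c(b)>0$. Indeed, the derivative equals $\sigma^{-1}\E[W\wh F_m(t+\sigma W)]$. Replacing $\wh F_m$ by the true distribution function $F_m$ changes this by at most $CL^{-2}$, and gives $\E F_m'(t+\sigma W)\ge c_\lambda\E\phi(t+\sigma W-\mu_{km})$.

Let $D_{ij}=\max_A\|\E(\varphi_A\mid\text{bin }i)-\E(\varphi_A\mid\text{bin }j)\|_2$. Define $\omega^0,\omega^\pm$ as $\wh\omega^0,\wh\omega^\pm$, with $D$ in place of $\wh D$. The following three lemmas are proved in Section~\ref{sec:lemmas}.

\begin{lemma}\label{lem:est}
Along any sequence satisfying \eqref{eq:suff} with $2\le p\le n$ and $L\to\infty$, with probability tending to one the configuration is regular and
\begin{equation}\label{eq:sand}
\tfrac12(D_{ij}\vee\tau)\le\wh D_{ij}\le2(D_{ij}\vee\tau)\qquad\text{for all }\ell,i,j.
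\end{equation}
\end{lemma}

\begin{lemma}\label{lem:null}
There are $H_0>0$ and numbers $T(H)\ge16/H$ for dyadic $H\le H_0$, depending only on $\eps,K,c_\lambda,\kappa$, with the following property. Suppose that the configuration is regular, \eqref{eq:sand} holds, and $R_{\min}\ge L\ge T(H)$. Then every cut of coordinate $\ell$ that is flagged at scale $H$ lies farther than $\Phi^{-1}(1-\eps)$ from each of $\mu_{1\ell},\dots,\mu_{K\ell}$.
\end{lemma}

\begin{lemma}\label{lem:gap}
Fix $H_0$ and $T(\cdot)$ as in Lemma~\ref{lem:null}. Consider a sequence of regular configurations satisfying \eqref{eq:sand}, with $R_{\min}\ge L\to\infty$ and $\tau=o(r_{\min}\wedge1)$. Suppose that $|\mu_{j\ell}-\mu_{k\ell}|\to\infty$, where $\ell$ may vary along the sequence. Then, along a subsequence, Algorithm~\ref{alg} flags a cut between $\mu_{j\ell}$ and $\mu_{k\ell}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
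Take $H_0$ and $T(\cdot)$ from Lemma~\ref{lem:null}. We show that $\limsup\E[\cL(\wh z)]\le C\eps$ along every sequence satisfying the hypotheses with $L\to\infty$. It follows that every sufficiently large $L$ gives the theorem, with constant $2C$.

Along such a sequence $n\to\infty$ and $\tau\le(r_{\min}\wedge1)/L$. Let $\mathcal G$ be the event that the conclusions of Lemma~\ref{lem:est} hold, that every cluster has at least $3c_\lambda n/4$ members, and that the empirical distribution function of every coordinate within every cluster is within $\eps$ of the true one. Since $p\le n$, we have $\Prob(\mathcal G)\to1$.

On $\mathcal G$, Lemma~\ref{lem:null} shows that a flagged cut separates at most $2\eps n$ observations from the means of their own clusters. Any $K-1$ flagged cuts together do so for fewer than $c_\lambda n/4$ observations. A box formed by such cuts therefore holds at least $c_\lambda n/2$ observations if and only if it contains some $\mu_k$. Hence, when Step 3 ends, no flagged cut separates two means in the same leaf.

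By Lemma~\ref{lem:gap}, along any sequence of outcomes in $\mathcal G$, two means in the same leaf satisfy $\|\mu_j-\mu_k\|_\infty=O(1)$. As $\|\mu_j-\mu_k\|_2\to\infty$, \eqref{eq:slope} gives $\|\bar\psi_j-\bar\psi_k\|_2\to\infty$. Then (R2) gives $\|\wh U^\top(\bar\psi_j-\bar\psi_k)\|_2\to\infty$. So eventually, on $\mathcal G$, the points
\[
v_k^*=(\wh U^\top\bar\psi_k,\ \eps^{-1/2}e_{\mathrm{leaf}(\mu_k)}),\qquad k=1,\dots,K,
\]
are at least $\eps^{-1/2}$ apart.

Let $S=\sum_i\|v_i-v^*_{z_i^*}\|_2^2$. On $\mathcal G$ the leaf indicators contribute at most $4Kn$ to $S$. Let $\mathbf E$ be the matrix whose $i$th column is $\{F_m(X_{im})\}_m$ minus its mean given $z_i^*$. The spectral coordinates contribute at most
\[
2K\|\mathbf E\|_2^2+8n\sum_m\|\wh F_m-F_m\|_\infty^2 .
\]
By (T1) and the Dvoretzky--Kiefer--Wolfowitz inequality, this has expectation at most $C(n+p)$. Thus $\E[S1_{\mathcal G}]\le Cn$.

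We finish with the usual argument for $K$-means \citep{lei2015}. Taking the best observation in each true cluster as its center costs at most $2S$. So the centers $\wh v_k$ of Step 4 satisfy $\sum_i\|\wh v_{\wh z_i}-v^*_{z_i^*}\|_2^2\le6S$. At most $24\eps S$ observations then have $\|\wh v_{\wh z_i}-v^*_{z_i^*}\|_2\ge\eps^{-1/2}/2$. If $24\eps S<3c_\lambda n/4$, each of the $K$ disjoint open balls of radius $\eps^{-1/2}/2$ about the $v_k^*$ contains exactly one center, and all other observations are labeled correctly. In either case $\cL(\wh z)\le C\eps S/n$ on $\mathcal G$. Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the Gaussian term.} Take equal weights, $\Sigma=I$, identity transformations and $\mu_k=kR(e_1+e_2)$. The fraction of pairs $i\ne i'$ for which $\wh z$ decides wrongly whether $z_i^*=z_{i'}^*$ is at most $2\cL(\wh z)$. Even if $z_{i'}^*$ is revealed, this decision errs with probability at least $2K^{-2}\Phi(-R/\sqrt2)$. Hence $\mathcal M(R,r)\ge c\Phi(-R)$.

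\emph{Step 2: hiding a gap.} Fix $\ell$, $w\in[1/4,3/4]$, and $\delta\in\R^p$ with $\delta_\ell=0$ and $\|\delta\|_2=r$. For large $B$, take $\Sigma=I$,
\[
\mu_1=0,\qquad\mu_2=\delta+Be_\ell,\qquad\mu_k=2kB(1,\dots,1)^\top\quad(k\ge3),
\]
and weights $2w/K$, $2(1-w)/K$, $1/K,\dots,1/K$. Then $R_{\min}\ge R$ and $r_{\min}=r$. Let $g_m$ be the identity for $m\ne\ell$. Let $g_\ell^{-1}(y)$ equal $\Phi^{-1}\{w\Phi(y)+(1-w)\Phi(y-B)\}$ for $y\le2B$, equal $y$ for $y\ge3B$, and be linear in between.

As $B\to\infty$, the law of $(X,z^*)$ comes within $o(1)$ in total variation of the following law. With probability $2/K$,
\begin{equation}\label{eq:ideal}
X_\ell\sim\cN(0,1),\qquad z^*=1+1\{\Phi(X_\ell)>w\},\qquad X_{-\ell}\mid X_\ell\sim\cN\big((z^*-1)\delta_{-\ell},I\big).
\end{equation}
Otherwise $z^*\ge3$, and the law does not depend on $(\ell,w,\delta)$. Since $n$ is fixed while $B\to\infty$, it suffices to treat these laws. We reveal all labels that are at least $3$.

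\emph{Step 3: locating the gap.} Fix $\ell$ and $\delta$, put $t=(1/8)\wedge(nr^2)^{-1}$, and compare $w=1/2$ with $w=1/2+t$. Condition on the revealed labels and on coordinate $\ell$. These have the same law under both hypotheses, and they determine the two labelings $z$ and $z'$. The labelings differ in $N$ places, where $N$ is binomial with mean $2nt/K\ge2/K$.

With probability at least $c$, we have $cnt\le N\le Cnt$, and each label is given by both $z$ and $z'$ to at least $n/(2K)$ observations. On this event $\cL(z,z')\ge ct$. The two conditional laws of the data are Gaussian with identity covariance, and their means are $r\sqrt N\le C$ apart. By the triangle inequality for $\cL$, the two risks sum to at least $ct$.

\emph{Step 4: finding the coordinate.} Suppose that $nr^2\le c\sqrt{p\log p}$. For $p<32$ Step 3 suffices, so let $p\ge32$. Take $w=1/2$, let $\ell$ be uniform, and let $\delta_m=\pm r/\sqrt{p-1}$ for $m\ne\ell$, with independent uniform signs. Write $P_\ell$ for the law of the data given $\ell$. Write $Q$ for the law when $\delta=0$, which does not depend on $\ell$.

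Given coordinate $\ell$ and the revealed labels, the other coordinates are independent under $P_\ell$. For each of them the likelihood ratio with respect to $Q$ has second moment at most $\cosh\{nr^2/(p-1)\}$. Therefore
\[
\mathrm{KL}(P_\ell\,\|\,Q)\le(p-1)\log\cosh\frac{nr^2}{p-1}\le\frac{n^2r^4}{p}\le c^2\log p .
\]
Let $z^{(\ell)}$ be the labeling that \eqref{eq:ideal} assigns to the data when the marker is $\ell$. Under $Q$ the coordinates have independent signs on the unrevealed observations. So, with probability at least $1-Cp^2e^{-n/C}\ge1-1/p$, we have $\cL(z^{(\ell)},z^{(\ell')})\ge1/(2K)$ for all $\ell\ne\ell'$. The events $\mathcal A_\ell=\{\cL(\wh z,z^{(\ell)})<1/(4K)\}$ thus satisfy $p^{-1}\sum_\ell Q(\mathcal A_\ell)\le2/p$. The data processing inequality gives, for small $c$,
\[
\frac1p\sum_\ell P_\ell(\mathcal A_\ell)\le\frac{c^2\log p+\log2}{\log(p/2)}\le\frac12 .
\]
Hence $\mathcal M(R,r)\ge1/(8K)$.
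\end{proof}

\subsection{Proofs of the further results}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Sufficiency follows from Theorem~\ref{thm:upper}, with $\eps\to0$ slowly. The necessity of $R_{\min}\to\infty$ follows as in Step 1 above.

Suppose that $nr_{\min}^2=O(1)$ along a subsequence, and let $\ell$ attain the minimum in \eqref{eq:signals}. Put $\beta=\Sigma_{-\ell,\ell}$ and $\Gamma=\Sigma_{-\ell,-\ell}-\beta\beta^\top\succeq\kappa^{-1}I$. Let $P_w$ be the law of $X$ when $\lambda_1=w$, $g_\ell$ is chosen to make $X_\ell$ standard normal, and the other $g_m$ are the identity. Let $Q=\cN(0,1)\otimes\cN(\mu_{1,-\ell},\Gamma)$. Conditioning on $(Y_\ell,z^*)$ and using convexity gives
\[
\mathrm{KL}(P_w\,\|\,Q)\le\frac\kappa2\,\E\|\mu_{z^*,-\ell}-\mu_{1,-\ell}+\beta(Y_\ell-\mu_{z^*\ell})\|_2^2\le\frac\kappa2r_{\min}^2 .
\]
So the squared Hellinger distance between $P_{1/2}$ and $P_{1/4}$ is $O(1/n)$, and no test between them is consistent. But the size of the smaller cluster of a consistent procedure would give such a test.
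\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
All constants in this proof are absolute. The condition on $\Xi$ forces $\rho_s$ to exceed a large constant.

\emph{Step 1: a good system exists.} Fix $j\ne k$. Put $\delta=\mu_j-\mu_k$, $\rho^2=\sum_{m=2}^s\delta_{(m)}^2$, and $u_m=\sgn(\delta_m)\sgn\{x_m-(\mu_{jm}+\mu_{km})/2\}$. Let $c_0$ be a small constant. If $|\delta_{(2)}|\ge c_0\rho$, let $f_{jk}$ be $2/3$ times the sum of $u_m$ over the two largest coordinates. In cluster $j$, the probability that $f_{jk}<1$ is at most $2\Phi(-c_0\rho/2)$.

Otherwise use the coordinates of orders $2,\dots,s$, with
\[
w_m=\frac12\log\frac{\Phi(|\delta_m|/2)}{\Phi(-|\delta_m|/2)}\asymp|\delta_m|+\delta_m^2,\qquad
\mathcal E=\sum_m\log\cosh w_m\asymp\rho^2,\qquad f_{jk}=\frac2{\mathcal E}\sum_mw_mu_m .
\]
The squared norm of the coefficients is at most $C(1+\delta_{(2)}^2)/\rho^2\le4/9$. In cluster $j$ we have $\E e^{-w_mu_m}=1/\cosh w_m$. So (T1) gives $\E\exp(-\sum_mw_mu_m/\kappa)\le e^{-\mathcal E/\kappa}$, and the probability that $f_{jk}<1$ is at most $e^{-\mathcal E/(2\kappa)}$.

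Both constructions are antisymmetric in $j$ and $k$. The resulting system satisfies $\Prob(X\notin A_{z^*})\le2K\exp(-c\rho_s^2/\kappa)$.

\emph{Step 2: the Efron--Stein inequality.} For $Y\sim\cN(\mu,\Sigma)$ and bounded $G$,
\begin{equation}\label{eq:ES}
\var G(Y)\le\kappa^2\sum_\ell\E\var\{G(Y)\mid Y_{-\ell}\}.
\end{equation}
We recall the proof of this known fact. Write $Y=\mu+\Sigma^{1/2}W$, and let $v_\ell$ be the unit vector along $\Sigma^{-1/2}e_\ell$. Then $\sum_\ell v_\ell v_\ell^\top\succeq\kappa^{-2}I$. On Hermite polynomials in $W$ of degree $d\ge1$, conditioning on $Y_{-\ell}$ acts as $(I-v_\ell v_\ell^\top)^{\otimes d}\preceq(I-v_\ell v_\ell^\top)\otimes I^{\otimes(d-1)}$. Subtracting from the identity and summing over $\ell$ gives \eqref{eq:ES}.

\emph{Step 3: a system with high coverage cannot split a cluster.} Take any voting system and any cluster $k$. Let $p_j$ be the probability of $A_j$ in that cluster, and put $\eta_k=1-\sum_jp_j$. Let $G_j$ be $\min_{j'\ne j}f_{jj'}$, truncated to $[-1,1]$. It equals $1$ on $A_j$ and $-1$ on the other regions. Changing coordinate $\ell$ changes $G_j$ by at most some $d_\ell\le4/3$, and $\sum_\ell d_\ell^2\le4K$.

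Since $4/3<2$, resampling one coordinate from its conditional law can change $G_j$ only if the old or the new point is uncovered. By \eqref{eq:ES},
\[
4p_j(1-\eta_k-p_j)\le\var G_j\le\kappa^2\sum_\ell\tfrac12d_\ell^2\cdot2\eta_k\le4\kappa^2K\eta_k .
\]
Summing over $j$ gives $(1-\eta_k)(1-\eta_k-\max_jp_j)\le\kappa^2K^2\eta_k$. Hence $1-\max_jp_j\le3\kappa^2K^2\eta_k$; this is trivial if $\eta_k>1/2$. So there is a map $\sigma$ from labels to labels with
\begin{equation}\label{eq:cover}
\Prob(X\notin A_{\sigma(z^*)})\le3\kappa^2K^2\,\Prob(X\notin\cup_jA_j).
\end{equation}

\emph{Step 4: uniform convergence.} On $2n$ points, a function $f_{jk}$ has at most $\{p(2n+1)\}^s$ choices of coordinates and threshold patterns. For each choice there are at most $(Cn)^s$ patterns of comparisons with $\pm1$. So the events on the two sides of \eqref{eq:cover}, over all systems and all maps $\sigma$, have log shatter coefficient at most $CV$, where $V=K^2s\log(np)$. We apply the relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem 5.1]{boucheron2005}. With probability at least $1-C/n$, the true and empirical probabilities of every such event are each at most twice the other plus $CV/n$. With the same probability, every cluster has at least $3c_\lambda n/4$ members.

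The system of Step 1 is then feasible, so the chosen system covers at least as many observations. By \eqref{eq:cover}, at most $\Xi n$ observations have $X_i\notin A_{\sigma(z_i^*)}$. Each region holds at least $c_\lambda n/2>\Xi n$ observations, so $\sigma$ is onto. It is therefore a permutation, and $\cL(\wh z)\le\Xi$.
\end{proof}

\subsection{Proofs of technical lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Condition \eqref{eq:suff} gives $n\ge L^6$. So (R1) fails with probability at most $Cp^2\exp(-cn^{1/3})\to0$.

Write the matrix with columns $\psi(X_i)$, $i\in\cS_2$, as $\bar\Psi+\mathbf E$, where $\bar\Psi$ has columns $\bar\psi_{z_i^*}$. Given $\cS_1$, (T1) shows that $\|\mathbf E\|_2\le C\sqrt n$ with probability tending to one. Since $\bar\Psi$ has rank at most $K$, we have $\|(I-\wh U\wh U^\top)\bar\Psi\|_2\le2\|\mathbf E\|_2$. With probability tending to one, every cluster has at least $c_\lambda n/10$ members in $\cS_2$. This gives (R2) for a suitable $C_1$.

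Now fix a regular configuration. By (T1) and (R2), every unit projection of $\varphi_A(X)$ has sub-Gaussian norm at most $C$. Each bin has probability at least $1/(2L)$, so given a bin that norm is at most $C\sqrt L$. With probability tending to one, all bins contain at least $n/(20L)$ observations from each of $\cS_4$ and $\cS_5$.

Fix $\ell,i,j,A$, and condition on the bin memberships in coordinate $\ell$. Then $Z^{(4)}_{ijA}=d+\xi$ and $Z^{(5)}_{ijA}=d+\xi'$, where $d$ is the population difference. The vectors $\xi,\xi'$ are independent, centered and sub-Gaussian with variance proxy $\sigma^2=CL^2/n$. With probability at least $1-Ce^{-t}$,
\[
\|\xi\|_2\le C\sigma\sqrt{p+t},\qquad|\langle\xi,\xi'\rangle|\le C\sigma\sqrt t\,\|\xi\|_2,\qquad|\langle d,\xi+\xi'\rangle|\le C\sigma\sqrt t\,\|d\|_2 .
\]
There are at most $(pL)^C$ choices of $(\ell,i,j,A)$, so we take $t$ to be a large multiple of $\log(pL)$. For large $L$ we obtain, simultaneously for all choices,
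\[
\big|\langle d+\xi,d+\xi'\rangle-\|d\|_2^2\big|\le\tfrac12\|d\|_2^2+CL^2(\log L)\frac{\sqrt{p\log p}}n\le\tfrac12(\|d\|_2^2+\tau^2).
\]
Maximizing over $A$ gives \eqref{eq:sand}.
\end{proof}

The remaining arguments are deterministic. We consider a sequence of regular configurations with $R_{\min}\ge L\to\infty$ and a chosen coordinate $\ell$. The symbols $O$, $o$, $\asymp$ and $\gtrsim$ refer to this sequence, and their constants may depend on it. We pass to subsequences freely.

Put $a_k=\mu_{k\ell}$, $\nu_k=\mu_{k,-\ell}$, $\beta=\Sigma_{-\ell,\ell}$ and $\Gamma=\Sigma_{-\ell,-\ell}-\beta\beta^\top$. Then $\|\beta\|_2\le\kappa$ and $\kappa^{-1}I\preceq\Gamma\preceq\kappa I$. Write $N_\theta=\cN(\theta,\Gamma)$, and $\E_\theta$ for expectation under $N_\theta$. The law of $Y_{-\ell}$ given $Y_\ell=y$ is
\[
M(y)=\sum_k\pi_k(y)N_{\theta_k(y)},\qquad\theta_k(y)=\nu_k+\beta(y-a_k),\qquad\pi_k(y)=\frac{\lambda_ke^{a_ky-a_k^2/2}}{Z(y)},
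\]
where $Z(y)$ makes the weights sum to one. A \emph{test} is a function $f=\langle v,\varphi_A\rangle$ with $\|v\|_2\le1$. For a signed measure $Q$, write $Q(f)=\int f\,dQ$, and let $\|Q\|$ be the supremum of $|Q(f)|$ over all tests. Thus $D_{ij}$ is the distance, in this seminorm, between the averages of $M(Y_\ell)$ over two bins.

We use three facts about the ball $\|\theta-\nu_k\|_2\le b$, where $b\ge1$.
\begin{enumerate}[label=(G\arabic*)]
\item Under $N_\theta$, $\psi^{(\ell)}$ is sub-Gaussian about its mean with variance proxy $C$, and $\|\E_\theta\psi^\perp\|_2\le Cb$. Hence every test has $L^4(N_\theta)$ norm at most $Cb$.
\item For any $f$, $|\E_\theta f-\E_{\theta'}f|\le\sqrt\kappa\,\|\theta-\theta'\|_2\sup_\vartheta\|f\|_{L^2(N_\vartheta)}$, where $\vartheta$ runs over the segment from $\theta$ to $\theta'$.
\item Let $b$ be fixed. If a set in $\R^{p-1}$ has probability $o(1)$ under the mixture, or under one $N_\theta$ in the ball, then it has probability $o(1)$ uniformly over the ball.
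\end{enumerate}
To verify them, note that the law of $Y_{-\ell}$ in cluster $k$ is $\int N_{\nu_k+t\beta}\phi(t)\,dt$. Fact (G1) follows from this, (T1), (R2) and the upper bound in \eqref{eq:slope}. Fact (G2) follows by differentiating the density and applying the Cauchy--Schwarz inequality. Fact (G3) follows from the same representation and the bound $N_\theta(S)^2\le N_{\theta'}(S)\exp(\kappa\|\theta-\theta'\|_2^2)$. By (R1), every half-line differs from a grid half-line by a set of mixture probability $O(1/L)$, to which (G3) applies.

The next lemma says that the tests see every change in a well-separated mixture.

\begin{lemma}\label{lem:iso}
Fix $b\ge1$. For at most $K$ indices $q$, let $w_q,w_q'\in[0,1]$, and let $\theta_q$ and $\theta_q'$ both lie within distance $b$ of one of the $\nu_k$. Suppose that $\|\theta_q-\theta_{q'}\|_2\to\infty$ for $q\ne q'$. Then eventually
\[
\Big\|\sum_q(w_qN_{\theta_q}-w_q'N_{\theta_q'})\Big\|\ge cb^{-2}\Delta,\qquad\Delta=\max_q\big\{|w_q-w_q'|+w_q\|\theta_q-\theta_q'\|_2\big\}.
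\]
\end{lemma}

\begin{proof}
Write $Q_q=w_qN_{\theta_q}-w_q'N_{\theta_q'}$ and $Q=\sum_qQ_q$. Suppose that the maximum is attained at $q=1$.

We first isolate this component. Let $q\ne1$. If $\|\theta_q-\theta_1\|_\infty\to\infty$, a half-line in one coordinate has probability tending to one under $N_{\theta_1}$ and to zero under $N_{\theta_q}$. If instead $\|\theta_q-\theta_1\|_\infty=O(1)$, then $\|\E_{\theta_q}\psi^{(\ell)}-\E_{\theta_1}\psi^{(\ell)}\|_2\to\infty$ by \eqref{eq:slope}. By (G1), some score then has a diverging difference of means and bounded variance, and again such a half-line exists. Moving these half-lines to the grid and intersecting them gives a cell $A$, made of at most $K-1$ half-lines, with $N_{\theta_1}(A)\to1$ and $N_{\theta_q}(A)\to0$ for $q\ne1$.

By (G2), $|Q_q(f)|\le C\Delta\sup_\vartheta\|f\|_{L^2(N_\vartheta)}$ for every $f$, with $\vartheta$ on the segment from $\theta_q$ to $\theta_q'$. By (G1), (G3) and the Cauchy--Schwarz inequality, changing a cell on a set of $N_{\theta_q}$-probability $o(1)$ therefore changes the integral of any test against $Q_q$ by $o(\Delta)$. Using $A$ and its intersections with one more grid half-line, we find that each of
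\[
|w_1-w_1'|,\qquad\|Q_1(\psi^\perp)\|_2,\qquad\sup_{\zeta,t}|Q_1(\zeta\le t)|
\]
is at most $\|Q\|+o(\Delta)$. Put $\delta=\theta_1'-\theta_1$ and $d_1=\|\E_{\theta_1'}\psi^\perp-\E_{\theta_1}\psi^\perp\|_2$. Let $d_2$ be the largest Kolmogorov distance between the laws of a side variable under $N_{\theta_1}$ and under $N_{\theta_1'}$. Then
\begin{equation}\label{eq:d12}
w_1d_1\le Cb\|Q\|+o(\Delta),\qquad w_1d_2\le2\|Q\|+o(\Delta).
\end{equation}

It remains to bound $\|\delta\|_2$. In at most $2b^2$ coordinates, $\theta_1$ or $\theta_1'$ differs from $\nu_k$ by more than one. In each of these, $|\delta_m|\le Cbd_2$, since $|\delta_m|\le2b$ and $d_2\ge c(|\delta_m|\wedge1)$. In the other coordinates \eqref{eq:slope} applies with the constant $c(1)$. Hence
\[
\|\delta\|_2\le Cb^2d_2+Cd_1+C\sum_{\text{scores }\zeta}|\E_{\theta_1'}\zeta-\E_{\theta_1}\zeta| .
\]
Truncate $\zeta-\E_{\theta_1}\zeta$ at $\pm C'b$. The two means of the truncated variable differ by at most $2C'bd_2$. Along the segment, $\zeta$ is sub-Gaussian and its mean moves by at most $Cb$. So by (G2) the remainder contributes an arbitrarily small multiple of $\|\delta\|_2$ when the constant $C'$ is large. We conclude that $\|\delta\|_2\le Cb^2d_2+Cd_1$. With \eqref{eq:d12}, this gives $\Delta\le Cb^2\|Q\|+o(\Delta)$.
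\end{proof}

We next describe $M(y)$ near the cluster means. Pass to a subsequence on which the $\lambda_k$ converge and every $a_j-a_k$ converges in $[-\infty,\infty]$. Clusters with finite limiting differences form a \emph{group}. Within a group $\|\nu_j-\nu_k\|_2\to\infty$ for $j\ne k$, because $R_{\min}\to\infty$.

When we work with a group $G$, we place the origin of the $\ell$th axis at one of its means. On each compact interval the density of $Y_\ell$ is then bounded below, so the lengths of the bins tend to zero. Define $\pi^G_k$ and $M_G$ as $\pi_k$ and $M$, using only the clusters in $G$, and put
\[
s_G=\|\beta\|_2+\max_{j,k\in G}|a_j-a_k| .
\]
For an interval $I$ on this axis, let $\omega(I)$ be the largest $D_{ij}$ over bins contained in $I$.

Call finitely many sequences $\Lambda_q(y)=\alpha_q+\gamma_qy$ \emph{steep lines} if $|\gamma_q|\to\infty$ and $|\gamma_q-\gamma_{q'}|\gtrsim|\gamma_q|\vee|\gamma_{q'}|$ for $q\ne q'$. Given steep lines and one horizontal line, pass to a subsequence on which the order of the slopes is fixed and all crossing points converge in $[-\infty,\infty]$. On a compact interval that avoids the limits, one line \emph{dominates}: it exceeds every other line by at least a fixed multiple of the larger of their two absolute slopes. The dominant line can change only at the finitely many limits.

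\begin{lemma}\label{lem:local}
Fix a group $G$. Along a subsequence there are steep lines $\Lambda_q$ such that the following holds, with the convex function $\Lambda=\max\{\log s_G,\max_q\Lambda_q\}$.
\begin{enumerate}[label=(\roman*)]
\item On compact intervals, $\|M_G'\|=O(s_G)$. There is $C_0$ such that, for every fixed $b\ge1$ and $y,y'\in[-b,b]$, eventually $\|M_G(y)-M_G(y')\|\ge e^{-C_0b}|y-y'|s_G$.
\item On compact intervals, $\|M-M_G\|+\|M'-M_G'\|\le o(s_G)+\sum_q\exp\{\Lambda_q+o(|\gamma_q|)\}$.
\item If $J$ is a nondegenerate compact interval in the interior of a compact interval $I$, then
\[
\sup_J\|M'\|=O\big(\max_Ie^\Lambda\big),\qquad\max_Je^\Lambda=O\{\omega(I)\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The upper bound follows from (G1), (G2) and $|(\pi_k^G)'|\le s_G$. On $[-b,b]$ we have $\pi_k^G\ge e^{-C_0'b}$ and $\|\theta_k(y)-\nu_k\|_2\le C_0'b$ for $k\in G$, with $C_0'$ independent of $b$. Between $y$ and $y'$, the function $\log(\pi_j^G/\pi_k^G)$ changes by $(a_j-a_k)(y'-y)$, and each $\theta_k$ moves by $\|\beta\|_2|y-y'|$. Lemma~\ref{lem:iso} now gives the lower bound.

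(ii) We have $M(y)-M_G(y)=\sum_{j\notin G}\pi_j(y)\{N_{\theta_j(y)}-M_G(y)\}$. On compact intervals $Z\asymp1$ and $Z'=O(1)$, and for $j\notin G$ we have $\pi_j+|\pi_j'|=O(e^{-a_j^2/4})$. By (G1) and (G2), the term in braces has derivative of norm $O(|a_j|s_G)$. Replacing that term by its value at $y=0$ gives
\begin{equation}\label{eq:expand}
M(y)=M_G(y)+\frac1{Z(y)}\sum_{j\notin G}e^{a_jy}V_j+\mathrm{Rem}(y),\qquad\|\mathrm{Rem}\|+\|\mathrm{Rem}'\|=o(s_G),
\end{equation}
where the signed measures $V_j$ do not depend on $y$.

Let all ratios $a_j/a_{j'}$, for $j,j'\notin G$, converge in $[-\infty,\infty]$. Put $j$ and $j'$ in the same class when the limit is one. For each class $q$, let $\gamma_q$ be one of its $a_j$, and set
\[
W_q(y)=\sum_{j\in q}e^{(a_j-\gamma_q)y}V_j,\qquad e^{\alpha_q}=\sup_{0\le y\le1}\|W_q(y)\| .
\]
Discard the classes for which this supremum is zero, since they vanish on all tests. The remaining $\Lambda_q(y)=\alpha_q+\gamma_qy$ are steep lines.

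For a test $f$, the function $E(y)=W_q(y)(f)$ is a sum of at most $K$ exponentials with exponents $o(|\gamma_q|)$. It has at most $K$ monotone pieces, so $|E'|\le4Ke^{\alpha_q}$ on at least half of $[0,1]$. Applying (T2) to $E$ and to $E'$ gives $|E|+|E'|\le\exp\{\alpha_q+o(|\gamma_q|)\}$ on compact intervals, uniformly in $f$. This proves (ii).

We also record a lower bound. Choose $f$ with $\sup_{[0,1]}|E|\ge e^{\alpha_q}/2$, and fix an interval $J_2$. By (T2), the inequality
\begin{equation}\label{eq:big}
|E(y)|\ge\exp\{\alpha_q-o(|\gamma_q|)\}
\end{equation}
holds on at least half of $J_2$. Since $E$ is constant or takes each value at most $K$ times, \eqref{eq:big} holds on a subinterval of length at least $|J_2|/(4K+2)$.

(iii) The first bound follows from (i) and (ii), because $\max_I\Lambda_q-\max_J\Lambda_q\gtrsim|\gamma_q|$. For the second we may assume that $\Lambda$ is finite. By convexity, $\Lambda\ge\max_J\Lambda$ on one of the two components of $I\setminus J$. In that component choose a compact interval $J_0$ on which one line dominates. It suffices to show that $\omega(J_0)\gtrsim\min_{J_0}e^\Lambda$.

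If the horizontal line dominates, then $M=M_G+o(s_G)$ on $J_0$. By (i), the bins containing two fixed interior points are at distance $\gtrsim s_G=e^\Lambda$.

Suppose that $\Lambda_q$ dominates. Let $J_1$ and $J_2$ be the outer thirds of $J_0$, with $\Lambda_q$ larger on $J_2$. Take $f$ as in \eqref{eq:big}, and put $m(y)=M(y)(f)-M_G(0)(f)$. On $J_1$ we have $|m|\le\exp\{\Lambda_q+o(|\gamma_q|)\}$. On the subinterval of $J_2$ found above, the term of class $q$ in \eqref{eq:expand} outweighs all other contributions to $m$. There $m$ has constant sign and $|m|\ge\exp\{\Lambda_q-o(|\gamma_q|)\}$. Comparing a bin in this subinterval with a bin in $J_1$ gives
\[
\omega(J_0)\ge\exp\big\{\min_{J_2}\Lambda_q-o(|\gamma_q|)\big\}\ge\min_{J_0}e^\Lambda .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:null}]
Consider a cut within distance $t_\eps=\Phi^{-1}(1-\eps)$ of some $a_k$. Within distance one of the cut, the density of $Y_\ell$ is at least $f_0=c_\lambda\phi(t_\eps+1)$, and its derivative is at most one in absolute value. So there is $H_0\le c_\lambda/64$, depending only on $f_0$ and $c_\lambda$, with the following property. Within rank distance $32H_0$ of the cut, the derivative of the quantile function of $Y_\ell$ is at most $1/f_0$ and varies by a factor of at most $5/4$.

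Fix $H\le H_0$. If no value of $T(H)$ works, there is a sequence of regular configurations with $R_{\min}\ge L\to\infty$ in which such a cut is flagged at scale $H$ with thresholds tending to infinity. Apply Lemma~\ref{lem:local} to the group of $k$. Along a subsequence, every fixed rank window near the cut converges to an interval on the $\ell$th axis. We claim that
\begin{align}
\omega^0(h)&=O(h)\{\omega^-(H)+\omega^+(H)\}\quad\text{uniformly for }h\in[1/L,H/4],\label{eq:N1}\\
\omega^\pm(4H)^3&=O(1)\,\omega^\pm(H)^2\{\omega^\pm(H)+\omega^\pm(16H)\}.\label{eq:N2}
\end{align}
With \eqref{eq:sand}, these rule out \eqref{eq:F1} and \eqref{eq:F2} for diverging thresholds, which is a contradiction.

For \eqref{eq:N1}, let $I$ be the limit of the rank window $[u-H/2,u+H/2]$. The bins within rank distance $h$ of the cut occupy an interval of length at most $4h/f_0$. So $\omega^0(h)=O(h\max_Ie^\Lambda)$ by the first bound in Lemma~\ref{lem:local}(iii). Take an interior point of each of the two windows that define $\omega^-(H)$ and $\omega^+(H)$. By convexity, $\max_I\Lambda$ is at most the larger value of $\Lambda$ at these two points. The second bound in Lemma~\ref{lem:local}(iii) gives \eqref{eq:N1}.

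For \eqref{eq:N2}, take the plus sign; the other case is symmetric. Let $y_1,y_2,y_3$ be the limits of the points of rank $u+H$, $u+4H$, $u+16H$. Then $(y_2-y_1)/(y_3-y_1)\le\frac54\cdot\frac3{15}=\frac14$. Move $y_1$ and $y_3$ slightly to the left, into the interiors of their windows. Let $I$ be a slight enlargement of the limit of $[u+2H,u+4H]$. We may arrange that $(y-y_1)/(y_3-y_1)\in[0,1/3]$ for all $y\in I$. Convexity gives
\[
3\max_I\Lambda\le2\Lambda(y_1)+\max\{\Lambda(y_1),\Lambda(y_3)\},
\]
and Lemma~\ref{lem:local}(iii) turns this into \eqref{eq:N2}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
The groups are ordered along the $\ell$th axis, and $j$ and $k$ lie in different groups. Choose consecutive groups $G^-<G^+$ whose gap lies between $a_j$ and $a_k$. Let $u$ be the multiple of $1/L$ nearest to the total weight of $G^-$ and all lower groups. By (R1), the cut of rank $u$ lies between the two groups, at a diverging distance from both. We show that it is flagged. Each group is described from its own origin. Put $r=r_{\min}\wedge1$ and
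\[
s=s_{G^-}+s_{G^+}+\|M_{G^-}(0)-M_{G^+}(0)\| .
\]

\emph{Step 1: $s\gtrsim r$.} Suppose that $s=o(r)$ along a subsequence. Then $\|\beta\|_2=o(r)$. By \eqref{eq:signals}, any two of the component means of $M_{G^-}(0)$ and $M_{G^+}(0)$ are eventually at least $r/2$ apart. Their weights are bounded below. Pair a component of one mixture with a component of the other when their means stay at bounded distance. Each component has at most one partner, since the means within a group are at diverging distances. Pair each remaining component with a copy of itself that has weight zero. Lemma~\ref{lem:iso} gives $\|M_{G^-}(0)-M_{G^+}(0)\|\gtrsim r$, a contradiction. In particular, $\tau=o(s)$.

\emph{Step 2: ranks near the gap.} For small fixed $x>0$, the point of rank $u+x$ converges to the solution $y(x)$ of $F_+(y)=x$. Here $F_+(y)=\sum_{k\in G^+}\lambda_k\Phi(y-a_k)$, evaluated at the limiting parameters. As $y\to-\infty$ we have $(\log F_+)'(y)\sim|y|$. Hence, as $x\to0$,
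\begin{equation}\label{eq:half}
y(x)\to-\infty,\qquad\frac{y(4x)-y(x)}{y(16x)-y(x)}\to\frac12 .
\end{equation}
The mirror image holds on the other side of the cut.

On each side, take the steep lines of Lemma~\ref{lem:local} together with the horizontal line $\log s$. Fix a dyadic $H\le H_0$ so small that, on both sides, the ratio in \eqref{eq:half} at $x=H$ exceeds $1/3$ and no finite limit of crossing points lies within rank distance $32H$ of the cut. On each side, a single line then dominates on all compact intervals within that distance. Eventually $T(H)\le L$, so the algorithm examines the scale $H$.

\emph{Step 3: one of the two rules applies.} There are three cases.

(a) \emph{On some side, the dominant line is steep and increases away from the cut.} By symmetry suppose that this is the right side, and call the line $\Lambda_q$. It coincides with $\Lambda$ there, because $s\ge s_{G^+}$. By Lemma~\ref{lem:local}(iii), \eqref{eq:sand} and $\tau=o(s)$,
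\[
\log\wh\omega^+(x)=\Lambda_q\{y(x)\}+o(\gamma_q),\qquad x=H,\,4H,\,16H .
\]
The logarithm of the ratio of the two sides of \eqref{eq:F2} is therefore
\[
\gamma_q\{3y(4H)-2y(H)-y(16H)+o(1)\}.
\]
This tends to infinity by the choice of $H$, so \eqref{eq:F2} holds.

(b) \emph{Case (a) fails, and on some side the dominant line is steep.} On every such side the line decreases away from the cut. Lemma~\ref{lem:local}(iii) then gives $\omega^\pm(H)+s=o\{\omega^\pm(H/4)\}$. On a side where the horizontal line dominates, it gives $\omega^\pm(H)=O(s)$. Hence $\omega^-(H)+\omega^+(H)+\tau=o\{\omega^0(H/4)\}$, and \eqref{eq:F1} holds with $h=H/4$.

(c) \emph{The horizontal line dominates on both sides.} Then $\omega^\pm(H)=O(s)$. So the right side of \eqref{eq:F1} is at most $\{C_2h+o(1)\}s$, with $C_2$ independent of $h$. By Lemma~\ref{lem:local}(ii), $M=M_{G^\pm}+o(s)$ on the compact intervals under consideration.

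Let $b$ be large and fixed, and put $h=e^{-b^2/4}\le H/4$. The points $-b$ and $-b+1$ on the axis of $G^+$, and the points $b-1$ and $b$ on the axis of $G^-$, eventually lie in bins within rank distance $h$ of the cut. The average of $M$ over each of these bins equals the value of $M_{G^\pm}$ at the point, up to $o(s)$.

We may assume that $s_{G^-}/s$ and $s_{G^+}/s$ converge. If one limit is positive, Lemma~\ref{lem:local}(i) eventually gives $\omega^0(h)\ge c_2e^{-C_0b}s$, with $c_2>0$ independent of $b$. If both limits are zero, two of these bins on opposite sides of the cut are at distance $\{1+o(1)\}s$, and the same bound holds. For large $b$ we have $c_2e^{-C_0b}>4C_2e^{-b^2/4}$. By \eqref{eq:sand}, \eqref{eq:F1} then holds eventually.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Abbe et~al.(2022)]{abbe2022} Abbe, E., Fan, J., and Wang, K. (2022). An $\ell_p$ theory of PCA and spectral clustering. {\it Ann. Statist.}, 50.

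\bibitem[Amit(1996)]{amit1996} Amit, Y. (1996). Convergence properties of the Gibbs sampler for perturbations of Gaussians. {\it Ann. Statist.}, 24.

\bibitem[Bilgrau et~al.(2016)]{bilgrau2016} Bilgrau, A. E., Eriksen, P. S., Rasmussen, J. G., Johnsen, H. E., Dybk{\ae}r, K., and B{\o}gsted, M. (2016). GMCM: Unsupervised clustering and meta-analysis using Gaussian mixture copula models. {\it J. Stat. Softw.}, 70.

\bibitem[Boucheron et~al.(2005)]{boucheron2005} Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. {\it ESAIM Probab. Stat.}, 9.

\bibitem[Cape et~al.(2024)]{cape2024} Cape, J., Yu, X., and Liao, J. Z. (2024). Robust spectral clustering with rank statistics. arXiv:2408.10136.

\bibitem[Chaudhuri and Rao(2008)]{chaudhuri2008} Chaudhuri, K. and Rao, S. (2008). Beyond Gaussians: Spectral methods for learning mixtures of heavy-tailed distributions. In {\it COLT}.

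\bibitem[Chen and Qin(2010)]{chenqin2010} Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. {\it Ann. Statist.}, 38.

\bibitem[Chen et~al.(2015)]{chen2015} Chen, W.-K., Dafnis, N., and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. {\it Adv. Math.}, 280.

\bibitem[Dasgupta et~al.(2005)]{dasgupta2005} Dasgupta, A., Hopcroft, J., Kleinberg, J., and Sandler, M. (2005). On learning mixtures of heavy-tailed distributions. In {\it FOCS}.

\bibitem[Enikeeva and Harchaoui(2019)]{enikeeva2019} Enikeeva, F. and Harchaoui, Z. (2019). High-dimensional change-point detection under sparse alternatives. {\it Ann. Statist.}, 47.

\bibitem[Goldstein and Wiroonsri(2026)]{goldstein2026} Goldstein, L. and Wiroonsri, N. (2026). $K$-midranks: A robust clustering algorithm for heavy-tailed data with applications to spectroscopy and finance. arXiv:2611.30953.

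\bibitem[Lei and Rinaldo(2015)]{lei2015} Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. {\it Ann. Statist.}, 43.

\bibitem[Liu et~al.(2021)]{liu2021} Liu, H., Gao, C., and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. {\it Ann. Statist.}, 49.

\bibitem[L\"offler et~al.(2021)]{loffler2021} L\"offler, M., Zhang, A. Y., and Zhou, H. H. (2021). Optimality of spectral clustering in the Gaussian mixture model. {\it Ann. Statist.}, 49.

\bibitem[Nazarov(1994)]{nazarov1994} Nazarov, F. L. (1994). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. {\it St. Petersburg Math. J.}, 5.

\bibitem[Ndaoud(2022)]{ndaoud2022} Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. {\it Ann. Statist.}, 50.

\bibitem[Regev and Vijayaraghavan(2017)]{regev2017} Regev, O. and Vijayaraghavan, A. (2017). On learning mixtures of well-separated Gaussians. In {\it FOCS}.

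\bibitem[Tewari et~al.(2011)]{tewari2011} Tewari, A., Giering, M. J., and Raghunathan, A. (2011). Parametric characterization of multimodal distributions with non-Gaussian modes. In {\it IEEE ICDM Workshops}.

\bibitem[Zhang and Zhou(2024)]{zhangzhou2024} Zhang, A. Y. and Zhou, H. H. (2024). Leave-one-out singular subspace perturbation analysis for spectral clustering. {\it Ann. Statist.}, 52.

\bibitem[Zhang et~al.(2026a)]{zhang2026a} Zhang, L., Wang, B., Zhou, W., and Zou, H. (2026a). On the consistency of spectral clustering under generalized Gaussian mixture models. arXiv:2610.33944.

\bibitem[Zhang et~al.(2026b)]{zhang2026b} Zhang, L., Wang, B., Wang, L., Zhou, W., and Zou, H. (2026b). A latent semiparametric mixture model for robust heterogeneity learning in high dimensions. arXiv:2611.15827.

\end{thebibliography}

\end{document}
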